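# THE EXACT ORDER OF HIGHER-ORDER ANTICONCENTRATION FOR CENTERED GAUSSIAN MAXIMA WITH UNIT VARIANCES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $F$ be the distribution function of the maximum of at most $d$ centered jointly Gaussian variables with unit variances and correlations at most $1-\lambda$. For fixed $m\ge2$, large $d$, small $\lambda\ge0$ and $1\le t\le\Phi^{-1}(1-1/d)$, we show that the largest possible value of $|F^{(m)}(t)|$ has order $(t^2+\ell)\ell^{m-2}$, where $\ell=\min\{(\log d)/t,\,t/\lambda\}$. If $t$ is also required to lie above the median, the order is $t^2\ell^{m-2}$. The examples attaining these orders have all their eigenvalues at least $\lambda$, so conditions on pairs, on sparse eigenvalues and on the whole spectrum lead to the same worst case. In particular, at levels $t\ge1$ above the median, the classical rate $(\log d)^{m/2}$ holds for all correlation matrices if and only if $m\le4$.

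**MATHEMATICS SUBJECT CLASSIFICATION 2020**

Primary 60E15; Secondary 60G15, 60G70, 52B11

**KEYWORDS**

Anticoncentration, Gaussian maximum, sparse eigenvalue, lower bound, Gaussian measure of polyhedra

## 1. INTRODUCTION

Let $X=(X_1,\dots,X_d)^\top$ be a centered Gaussian vector with unit variances, correlation matrix $\Sigma=(\rho_{i,j})$ and joint distribution function $G$. Its maximum has distribution function
$$F(t)=\mathbb P\Big\{\max_iX_i\le t\Big\}=G(t,\dots,t).$$
By Nazarov's inequality [10], $F'(t)\le C\sqrt{\log d}$ for every $\Sigma$. Derivatives of higher order are needed to expand coverage probabilities and critical values, as in the analysis of the bootstrap [7]. An inequality of Bentkus [2], in the form [15, (2.5)], gives
$$|F^{(m)}(t)|\le\sup_x\sum_{i_1,\dots,i_m}\Big|\frac{\partial^mG(x)}{\partial x_{i_1}\cdots\partial x_{i_m}}\Big|\le C_m\Big(\frac{\log d}{\lambda}\Big)^{m/2}\tag{1.1}$$
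when all eigenvalues of $\Sigma$ are at least $\lambda$.

Zhang [15] proposed to impose the eigenvalue condition only on the $m\times m$ principal submatrices. His Corollary 2 gives (1.1) for $m=2$ when $|\rho_{i,j}|\le1-\lambda$. His Theorems 6 and 7 state corresponding bounds for distinct indices and for $m=3$, respectively. One stated purpose of these inequalities is to bound the derivatives of $F$. We ask how much nondegeneracy this purpose requires, and how far the resulting bounds can be lowered.

For $0\le\lambda\le1$, consider two classes of correlation matrices of dimension **at most** $d$:
$$\mathcal E(d,\lambda)=\{\Sigma:\lambda_{\min}(\Sigma)\ge\lambda\},\qquad \mathcal P(d,\lambda)=\{\Sigma:\rho_{i,j}\le1-\lambda\ \ \forall i\ne j\}.$$
For any $s\ge2$, requiring the principal submatrices of size at most $s$ to have eigenvalues at least $\lambda$ gives a class between these two. For $\lambda=0$ there is no restriction. Put
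$$b_d=\Phi^{-1}(1-1/d),\qquad \ell=\min\Big\{\frac{\log d}{t},\frac t\lambda\Big\},\tag{1.2}$$
with $t/0=\infty$. The function $F$ is smooth on $(0,\infty)$ even for singular $\Sigma$; see Lemma 1.

**Theorem 1.** *For each $m\ge2$ there are positive constants $c_m,C_m,\varepsilon_m$ with the following property. If $d\ge1/\varepsilon_m$, $0\le\lambda\le\varepsilon_m$ and $1\le t\le b_d$, then*
$$c_m(t^2+\ell)\ell^{m-2}\le\sup_{\mathcal E(d,\lambda)}|F^{(m)}(t)|\le\sup_{\mathcal P(d,\lambda)}|F^{(m)}(t)|\le C_m(t^2+\ell)\ell^{m-2}\tag{1.3}$$
*and*
$$c_mt^2\ell^{m-2}\le\sup_{\substack{\mathcal E(d,\lambda)\\F(t)\ge1/2}}|F^{(m)}(t)|\le\sup_{\substack{\mathcal P(d,\lambda)\\F(t)\ge1/2}}|F^{(m)}(t)|\le C_mt^2\ell^{m-2}.\tag{1.4}$$

Thus a one-sided condition on pairs suffices at every order, and no stronger eigenvalue condition with the same $\lambda$ improves the worst case. Maximizing over $t$ gives a direct comparison with (1.1).

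**Corollary 1.** *Let $m,d,\lambda$ be as in Theorem 1 and $\lambda_*=\max\{\lambda,1/\log d\}$. With $\Sigma$ ranging over either class,*
$$\sup_\Sigma\ \sup_{t\ge1:\,F(t)\ge1/2}|F^{(m)}(t)|\asymp\frac{(\log d)^{m/2}}{\lambda_*^{(m-4)_+/2}},\tag{1.5}$$
$$\sup_\Sigma\ \sup_{t\ge1}|F^{(m)}(t)|\asymp\frac{(\log d)^{m/2}}{\lambda_*^{(m-4)_+/2}}+\Big(\frac{\log d}{\lambda_*}\Big)^{(m-1)/2}.\tag{1.6}$$

In the range of (1.5), the exponent $m/2$ of $1/\lambda$ in (1.1) can therefore be lowered to $(m-4)_+/2$ and no further. For unrestricted $\Sigma$, the order in (1.5) is $(\log d)^{\max\{m/2,\,m-2\}}$, and the order in (1.6) is $(\log d)^{m-1}$.

These results concern $F^{(m)}$ rather than the larger sum in (1.1), and centering is essential. Let $Z_1,Z_2$ be independent standard normal variables. The maximum of
$$Z_1+\mu,\qquad Z_2+\mu,\qquad (Z_1+Z_2)/\sqrt2\tag{1.7}$$
has distribution function $\Phi(t-\mu)^2$ minus the Gaussian measure of a right triangle with legs $((2-\sqrt2)t-2\mu)_+$. Its second derivative jumps, although no correlation exceeds $1/\sqrt2$.

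For unrestricted covariance, density bounds of order $(\log d)/t$ appear in [15, Corollary 1] and [14]. The closest result of higher order that we know is due to Lopes and Masini [9, Proposition 3.5 and Lemma 3.6], who credit part of it to Gao and Zhang. They bound a contracted third derivative of $G$ for arbitrary $\Sigma$. For $t\ge1$ this implies $|F''(t)|\le C(\log d)^{3/2}/t$, whereas (1.3) gives the order $t^2+(\log d)/t$. Derivative estimates on faces of codimension up to three are developed in [6] under a condition on triples, and in [4] under a condition on pairs. For smooth Gaussian fields, see [1].

Our examples use the maximum of many small independent noises as an almost constant shift. This device is familiar from the study of irregular laws of Gaussian suprema [13], and nearly duplicated coordinates also underlie a lower bound in [3, Theorem 4]. We use it to imitate many overlapping copies of (1.7) with a centered nonsingular vector.

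Section 2 proves a dimension-free second-order inequality. Section 3 derives the upper bounds of all orders. Section 4 constructs the examples and proves Theorem 1 and Corollary 1. The higher-order theorems of [15] are not used.

Throughout, $f=F'$ and $L=\log d$. Subscripts on $G$ denote partial derivatives, evaluated at $(t,\dots,t)$ unless indicated. We write $\varphi,\Phi$ for the standard normal density and distribution function, and $\phi_n,\gamma_n$ for the standard Gaussian density and measure on $\mathbb R^n$. Constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend at most on $m$.

## 2. SECOND-ORDER ANTICONCENTRATION

In this section $\Sigma$ is nonsingular, of any dimension $n$. Write $X_i=\langle v_i,Z\rangle$ with $Z\sim\gamma_n$ and linearly independent unit vectors $v_i$. Then
$$F(t)=\gamma_n(tK)\quad(t>0),\qquad K=\{z:\langle v_i,z\rangle\le1\ \ \forall i\}.\tag{2.1}$$
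Differentiating $G_i(x)=\varphi(x_i)\mathbb P\{X_j-\rho_{i,j}X_i\le x_j-\rho_{i,j}x_i\ \forall j\ne i\}$ shows that $G_{i,j}\ge0$ for $i\ne j$. It also gives the identity [15, (2.26)]
$$G_{i,i}=-tG_i-\sum_{j\ne i}\rho_{i,j}G_{i,j}.\tag{2.2}$$
Consequently,
$$f'(t)=H(t)-tf(t),\qquad H(t)=\sum_{i\ne j}(1-\rho_{i,j})G_{i,j}\ge0.\tag{2.3}$$

The normal cone argument of [10], used in codimension two in [6], controls the sum with weights $1-\rho_{i,j}^2$. This loses the pairs with correlation near $-1$. The next theorem shows that such pairs can make $H$ exceed the order $t^2$ only where the density is below an absolute constant.

**Theorem 2.** *For nonsingular $\Sigma$ and $t\ge1$,*
$$f(t)\le2et\,F(t+1),\tag{2.4}$$
*and*
$$f(t)\ge2\quad\Longrightarrow\quad f'(t)\le H(t)\le200t^2.\tag{2.5}$$

Inequality (2.4) is a form of Nazarov's bound. For (2.5) we read log-concavity as a Poincaré inequality on the boundary of $tK$, in the spirit of [5, 8]. We apply it to a function of the normal that does not distinguish $v$ from $-v$.

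*Proof of Theorem 2.* For a set $I$ of $k\in\{1,2\}$ indices, let $P_I$ be the face of $tK$ on which the constraints in $I$ are active. Let $\Sigma_I$ be the corresponding submatrix. Then $G_I=(\det\Sigma_I)^{-1/2}\int_{P_I}\phi_n$. Consider the sets
$$N_I=\Big\{z+\sum_{i\in I}a_iv_i:\ z\in\operatorname{relint}P_I,\ a_i>0,\ \sum_{i\in I}a_i\le\frac1{2t}\Big\}\subset(t+1)K.$$
They are disjoint, because $z$ is the point of $tK$ nearest to $z+\sum a_iv_i$. The parametrization has Jacobian $(\det\Sigma_I)^{1/2}$, and $\phi_n(z+\sum a_iv_i)\ge e^{-1}\phi_n(z)$. Hence
$$\gamma_n(N_I)\ge\frac{\det(\Sigma_I)\,G_I}{e\,k!\,(2t)^k}.$$
Summing over $I$ gives (2.4) for $k=1$. For $k=2$ it gives
$$S:=\sum_{i\ne j}(1-\rho_{i,j}^2)G_{i,j}\le16et^2.\tag{2.6}$$

Next, project the facets of $tK$ orthogonally along a unit vector $v$. The Jacobian on the $j$th facet is $|\langle v_j,v\rangle|$, and almost every point of $v^\perp$ is covered at most twice. Moreover, $\phi_n(z)$ is at most $\varphi(0)$ times the Gaussian density of the projected point. Therefore
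$$\sum_j|\langle v_j,v\rangle|\,G_j\le2\varphi(0)<1.\tag{2.7}$$

Suppose that $f=f(t)=\sum_iG_i\ge2$, and define the matrices
$$B_i=v_iv_i^\top-\frac1f\sum_jG_jv_jv_j^\top.$$
Then $\sum_iG_iB_i=0$. In the Frobenius norm,
$$\sum_iG_i\|B_i\|^2\le f,\qquad\|B_i-B_j\|^2=2(1-\rho_{i,j}^2).$$
By (2.7), we also have $\|B_i\|\ge v_i^\top B_iv_i\ge1-1/f\ge1/2$.

The distribution function of a log-concave density is log-concave [11]. Thus $\sum_{i,j}G_{i,j}w_iw_j\le0$ whenever $\sum_iG_iw_i=0$. Apply this to each entry of the $B_i$ and add. By (2.2) and the symmetry of $G_{i,j}$,
$$0\ge\sum_{i,j}G_{i,j}\langle B_i,B_j\rangle=-t\sum_iG_i\|B_i\|^2+\sum_{i\ne j}(1-\rho_{i,j})G_{i,j}\|B_i\|^2-S.$$
It follows that $H(t)/4\le tf+S\le18et^2$, which proves (2.5). ∎

## 3. HIGHER-ORDER UPPER BOUNDS

The upper bounds hold on a wider range of parameters than that of Theorem 1.

**Theorem 3.** *Let $m\ge2$, $d\ge3$, $0\le\lambda\le1$, $t\ge1$ and $\Sigma\in\mathcal P(d,\lambda)$. Then*
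$$|F^{(m)}(t)|\le C_m(t^2+\ell)\ell^{m-2}.\tag{3.1}$$
*If in addition $F(t)\ge1/2$, then*
$$|F^{(m)}(t)|\le C_mt^2\ell^{m-2}.\tag{3.2}$$

We pass from order two to order $m$ by analytic continuation. The following lemma bounds complex dilations of a polyhedron by a single real dilation. Because the bound is relative, up to a small additive term, it can be summed over faces.

**Lemma 1.** *Let $K\subset\mathbb R^n$ be defined by at most $d$ linear inequalities. Let $A\ge\max\{1,\log d\}$ and $R=1/(12A)$. Then $V(t)=\gamma_n(tK)$, $t>0$, extends to an entire function, and*
$$|V(t(1+r))|\le3V(t(1+R))+8e^{-A},\qquad t>0,\ r\in\mathbb C,\ |r|\le R/8.\tag{3.3}$$

*Proof of Lemma 1.* We may assume that $K$ has nonempty interior. We first subdivide $(1+r)K=K+rK$, in the manner familiar from mixed volumes. Integrals over a polyhedron are taken with respect to the volume of its own dimension.

Let $P$ be a polyhedron, $p\in P$ and $r\ge0$. As $s$ runs from $0$ to $r$, the sets
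$$(1+s)P+(r-s)p=(1+r)p+(1+s)(P-p)$$
increase from $P+rp$ to $(1+r)P$ by dilation about a fixed point. A facet $P'$ moves with normal speed $\operatorname{dist}(p,\operatorname{aff}P')$. The regions swept by the facets partition the difference of the two sets, up to null sets. Thus, for measurable $g\ge0$,
$$\int_{(1+r)P}g=\int_Pg(x+rp)\,dx+\sum_{P'}\operatorname{dist}(p,\operatorname{aff}P')\int_0^r\!\int_{(1+s)P'}g(x+(r-s)p)\,dx\,ds.$$

Iterate this identity, always choosing the point of a face nearest to the origin. The resulting terms are indexed by chains $\mathbf P=(P_0,\dots,P_k)$ in which $P_0=K$ and $P_j$ is a facet of $P_{j-1}$. For each $k$ there are at most $d^k$ chains. Let $p_j$ be the point chosen in $P_j$, and put
$$w_{\mathbf P}=\prod_{j=1}^k\operatorname{dist}(p_{j-1},\operatorname{aff}P_j),\qquad y_\theta=\sum_{j=0}^k(\theta_j-\theta_{j+1})p_j,$$
where $1=\theta_0\ge\theta_1\ge\dots\ge\theta_k\ge\theta_{k+1}=0$. With $d\theta$ denoting integration over this simplex, the iteration gives
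$$\int_{(1+r)K}g=\sum_{k\ge0}r^k\sum_{\mathbf P}w_{\mathbf P}\int\!\!\int_{P_k}g(x+ry_\theta)\,dx\,d\theta.\tag{3.4}$$

For $g=\phi_n$, the right-hand side is a finite sum of entire functions of $r$. Since $V(t)=t^n\int_K\phi_n(tz)\,dz$ is real analytic for $t>0$, this gives the entire extension. Replacing $K$ by $tK$, it remains to prove (3.3) for $t=1$.

Taking $r=R$ in (3.4) decomposes the restriction of $\gamma_n$ to $(1+R)K$ into positive measures $\mu_{\mathbf P}$, given by
$$\int g\,d\mu_{\mathbf P}=R^kw_{\mathbf P}\int\!\!\int_{P_k}(g\phi_n)(x+Ry_\theta)\,dx\,d\theta.$$
Fix a chain, and let $\Pi$ be the orthogonal projection onto the span of $p_0,\dots,p_k$. Let $x\in P_k$, $y=y_\theta$ and $z=x+Ry$. The choice of $p_j$ gives $\langle x,p_j\rangle\ge|p_j|^2$ for every $j$. By convexity,
$$|y|^2\le\langle x,y\rangle\le\langle z,y\rangle\le|\Pi z|\,|y|.$$
So both $|y|^2$ and $\langle x,y\rangle$ lie in $[0,|\Pi z|^2]$. For complex $|r|\le R/8$, it follows that
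$$\frac{|\phi_n(x+ry)|}{\phi_n(x+Ry)}\le e^{3R|\Pi z|^2}\le e^{k+1}\big\{1+e^{-(k+1)A}e^{|\Pi z|^2/4}\big\}.$$
The last step is $e^q\le1+e^{Aq}$ with $q=|\Pi z|^2/(4A)-k-1$.

Finally, $\mu_{\mathbf P}\le\gamma_n$ and $\int e^{|\Pi z|^2/4}d\gamma_n\le2^{(k+1)/2}$. Hence
$$\begin{aligned}|V(1+r)|&\le\sum_{k\ge0}8^{-k}e^{k+1}\sum_{\mathbf P}\big\{\mu_{\mathbf P}(\mathbb R^n)+e^{-(k+1)A}2^{(k+1)/2}\big\}\\&\le eV(1+R)+\frac{e\sqrt2}{1-e\sqrt2/8}\,e^{-A}.\end{aligned}$$
This implies (3.3). ∎

*Proof of Theorem 3.* Use Lemma 1 with $A=4L$ and $R=1/(48L)$. The representation (2.1) is also valid for singular $\Sigma$, with linearly dependent $v_i$. Thus $|F|\le11$ on the disc $|w-t|\le tR/8$, and Cauchy's estimate gives
$$|F^{(m)}(t)|\le C(L/t)^m.\tag{3.5}$$

The matrices $(1-\epsilon)\Sigma+\epsilon I$ belong to $\mathcal P(d,\lambda)$. As $\epsilon\downarrow0$, their functions $F$ converge on the real diameter of this disc. By Vitali's theorem, their derivatives at $t$ converge too. We may therefore assume that $\Sigma$ is nonsingular, provided that we prove (3.2) under the weaker condition $F(t)\ge1/3$.

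We first treat $\lambda=0$, so that $\ell=L/t$. If $t^2\ge L$, both assertions follow from (3.5). Assume that $t^2<L$.

Conditioning on $X_i=u$, or on $X_i=X_j=u$, gives
$$f(u)=\varphi(u)\sum_iV_i(u),\qquad H(u)=\frac1{2\pi}\sum_{i\ne j}\tau_{i,j}\,e^{-u^2(1+\tau_{i,j}^2)/2}\,V_{i,j}(u),\tag{3.6}$$
where $\tau_{i,j}=\{(1-\rho_{i,j})/(1+\rho_{i,j})\}^{1/2}$ and $V_i,V_{i,j}$ are the conditional probabilities of $Z\in uK$. The conditional mean of $Z$ is proportional to $u$. Each of these probabilities is therefore the Gaussian measure of the $u$-dilate of a fixed polyhedron in $v_i^\perp$ or $\{v_i,v_j\}^\perp$, and Lemma 1 applies to it.

We claim that, for $t\le u\le2t$ and $|r|\le R/8$,
$$|f(u(1+r))|\le C\{f(u(1+R))+d^{-1}\},\qquad|H(u(1+r))|\le C\{H(u(1+R))+d^{-1}\}.\tag{3.7}$$
Indeed, for $0\le\beta\le24L$,
$$|e^{-\beta(1+r)^2/2}|\le e^{3R\beta}e^{-\beta(1+R)^2/2}\le Ce^{-\beta(1+R)^2/2}.$$
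With $\beta=u^2$, this and (3.3) prove the claim for $f$. For $H$, take $\beta=u^2(1+\tau_{i,j}^2)$, so that $\tau_{i,j}\le\sqrt\beta$. The terms with $\beta\le24L$ are handled in the same way, using $\tau_{i,j}e^{-\beta/2}\le1$ for the additive errors. Each remaining term has modulus at most $11\sqrt\beta e^{-\beta/4}\le Cd^{-3}$. This proves (3.7).

Let $t_1=t(1+R)$ and $t_2=t_1(1+R)\le2t$. By (2.3), (2.4) and (3.7), we have $|F''(w)|\le C\{H(t_1)+t^2\}$ for $|w-t|\le tR/8$. Hence
$$|F^{(m)}(t)|\le C(L/t)^{m-2}\{H(t_1)+t^2\}.\tag{3.8}$$

If $F(t)\ge1/3$, the log-concavity of $F$ gives $f'(t_1)\le f(t_1)^2/F(t_1)\le Ct^2$. Then $H(t_1)\le Ct^2$, and (3.2) follows.

For (3.1), we need $H(t_1)\le C(t^2+L/t)$. If $f(t_1)\ge2$, this follows from (2.5). Suppose that $f(t_1)<2$. On $[t_1,t_2]$ we have $f'\le Ct^2$ wherever $f\ge2$, so
$$f(t_2)\le2+Ct^2(t_2-t_1)\le2+Ct^3/L.$$
Cauchy's estimate and (3.7) at $u=t_1$ now give
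$$|f'(t_1)|\le C(L/t)\{f(t_2)+1\}\le C(L/t+t^2).$$
By (2.3) and (2.4), $H(t_1)$ obeys a bound of the same order. This completes the case $\lambda=0$.

Now let $\lambda>0$. The asserted bounds are nondecreasing in $d$, so we may take $d$ to be the larger of $3$ and the dimension of $X$. If $\lambda L\le36t^2$, then $L/t\le36\ell$ and the case $\lambda=0$ suffices. Otherwise $X$ has dimension $d$, $t^2<L$ and $\ell=t/\lambda$.

Slepian's inequality [12] states that increasing the correlations increases $F$. Let $M_d$ be the maximum of $d$ independent standard normal variables, and let $Z_0$ be another independent one. Comparison with constant correlation $1-\lambda$ yields
$$\begin{aligned}F(3t)&\le\mathbb P\{\sqrt{1-\lambda}\,Z_0+\sqrt\lambda\,M_d\le\sqrt{\lambda L}/2\}\\&\le\Phi(\sqrt L)^d+e^{-\lambda L/8}\le Ce^{-\lambda L/8},\end{aligned}\tag{3.9}$$
since $\Phi(\sqrt L)^d\le\exp(-c\sqrt{d/L})\le C/d$.

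If $F(t)\ge1/3$, then (3.9) forces $\lambda L\le C$. Thus $L/t\le C\ell$, and (3.2) again follows from the case $\lambda=0$. In general, (2.4) and (3.9) give $f(t_1)\le Cte^{-\lambda L/8}$. By (3.7) and Cauchy's estimate,
$$|F^{(m)}(t)|\le C(L/t)^{m-1}te^{-\lambda L/8}\le CL^{m-1}e^{-\lambda L/8}\le C\lambda^{1-m}\le C\ell^{m-1}.$$
This proves (3.1). ∎

## 4. LOWER BOUNDS

Three examples account for the orders in Theorem 1. The first has independent coordinates. The second approximates a jump of constant size in $F'$. The third approximates a jump of order $t^2$ in $F''$, located above the median.

**Theorem 4.** *For each $m\ge2$ there are positive constants $c_m,T_m,\delta_m$ such that the following hold.*

*(i) If $t\ge T_m$, some identity matrix of dimension at most $1/\Phi(-t)$ gives $F(t)\ge1/2$ and $|F^{(m)}(t)|\ge c_mt^m$.*

*(ii) If $t\ge1$, $t^2\le\delta_mL$ and $t^3\le L$, some $\Sigma\in\mathcal E(d,t^2/(400L))$ gives*
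$$|F^{(m)}(t)|\ge c_m(L/t)^{m-1}.$$

*(iii) If $m\ge3$, $t\ge1$ and $t^2\le\delta_mL$, some $\Sigma\in\mathcal E(d,t^2/(400L))$ gives*
$$F(t)\ge1/2,\qquad|F^{(m)}(t)|\ge c_mt^2(L/t)^{m-2}.$$

In each case we compute a pointwise scaling limit of $F$. Theorem 3 at order $m+1$ then allows us to differentiate the limit, through the following elementary fact.

**Lemma 2.** *Let $g_k,g\in C^{m+1}[0,1]$. If $g_k\to g$ pointwise and $\sup_k\|g_k^{(m+1)}\|_\infty<\infty$, then $g_k^{(m)}(0)\to g^{(m)}(0)$.*

*Proof of Lemma 2.* The $m$th forward difference quotient of $g_k$ at $0$, with step $h$, differs from $g_k^{(m)}(0)$ by at most $mh\|g_k^{(m+1)}\|_\infty$. Let $k\to\infty$ and then $h\downarrow0$. ∎

*Proof of Theorem 4.* Let $\Lambda(s)=\exp(-e^{-s})$ be the Gumbel distribution function. Throughout, $0\le h\le1$.

(i) Fix $y\ge1$ with $\Lambda^{(m)}(y)\ne0$, and take $n=\lfloor e^{-y}/\Phi(-t)\rfloor$ independent coordinates. As $t\to\infty$, Mills' ratio gives
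$$F(t+h/t)=\Phi(t+h/t)^n\to\Lambda(y+h).$$
Since $\log n\asymp t^2$, the $(m+1)$th derivative in $h$ is bounded by (3.5). Lemma 2 gives $t^{-m}F^{(m)}(t)\to\Lambda^{(m)}(y)$. Also $F(t)\to\Lambda(y)>1/2$.

For (ii) and (iii), it suffices to argue along an arbitrary sequence of admissible pairs $(t,d)$ with $t^2/L\to0$, with constants independent of the sequence. Put
$$N=\lfloor\sqrt d\rfloor,\qquad b=b_N,\qquad\sigma=t/b^2.$$
Then $b^2\sim L$, $\sigma\sim t/L$ and $t\sigma\to0$.

Given a standard normal variable $Y$ and $0<\eta<1$, an *$\eta$-block over $Y$* consists of the $N$ coordinates
$$\sqrt{1-\eta^2}\,Y+\eta\xi_k,\qquad1\le k\le N.$$
The $\xi_k$ are independent standard normal variables, chosen afresh for each block. A union of blocks over jointly Gaussian variables is centered and has unit variances. Its smallest eigenvalue is at least the smallest $\eta^2$ used.

The maximum of a block equals
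$$\sqrt{1-\eta^2}\,Y+\eta(b+\zeta/b),\qquad\zeta=b\big(\max_k\xi_k-b\big).\tag{4.1}$$
The law of $\zeta$ tends to $\Lambda$. For $s\ge0$,
$$\mathbb P\{\zeta>s\}\le N\Phi(-b-s/b)\le e^{-s},\qquad\mathbb P\{\zeta<-s\}=\Phi(b-s/b)^N\le e^{-s}.\tag{4.2}$$
The second bound uses the log-concavity of $\Phi$ and $N\varphi(b)\ge b$. These tails justify all passages to the limit in the expectations below. We denote independent Gumbel variables by $\zeta_1^*,\zeta_2^*,\zeta_3^*$.

(ii) The function $\psi_1(s)=\mathbb E(2s-\zeta_1^*-\zeta_2^*)_+$ is smooth, positive, and tends to zero at $-\infty$. It is not a polynomial, so we can fix $y$ with $\psi_1^{(m)}(y)\ne0$.

Let $\eta=t/(b+y/b)$, and take one $\eta$-block over $Z_0$ and one over $-Z_0$. The dimension is $2N\le d$, and $\eta^2\sim t^2/L$. By (4.1),
$$F(t+\sigma h)=\mathbb P\{-\sigma U_2\le Z_0\le\sigma U_1\},\qquad U_i=\frac{h+(\eta b/t)(y-\zeta_i)}{\sqrt{1-\eta^2}}.$$
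Since $\eta b/t\to1$ and $\eta,\sigma\to0$,
$$\sigma^{-1}F(t+\sigma h)\to\varphi(0)\psi_1(y+h).$$
By (3.1) and $t^3\le L$, the $(m+1)$th derivative of the left-hand side is $O(\sigma^m(L/t)^m)=O(1)$. Lemma 2 gives $\sigma^{m-1}F^{(m)}(t)\to\varphi(0)\psi_1^{(m)}(y)\ne0$, as required.

(iii) Put $\alpha=1/3$ and $\alpha'=1-2\sqrt2/3$, and define
$$\psi_2(s)=\mathbb E\big(s-\alpha\zeta_1^*-\alpha\zeta_2^*+\sqrt2\alpha'\zeta_3^*\big)_+^2.$$
This function is also smooth and is not a polynomial. Fix $y$ with $\psi_2^{(m)}(-\sqrt2\alpha'y)\ne0$.

Let $a=2t/3$, and let $n$ be the largest integer with $\Phi(a)^n\ge0.55$. Since $\Phi(2/3)^2>0.55$, we have $n\ge2$. The choice of $n$ gives $0.3\le n\Phi(-a)\le1$. Therefore
$$n\varphi(a)\asymp t,\qquad\log n=O(t^2)=o(L).\tag{4.3}$$

By the intermediate value theorem, there are positive $\eta,\eta'=O(t/b)$ with
$$\eta b+a\sqrt{1-\eta^2}=t,\qquad\eta'(b+y/b)+\sqrt2\,a\sqrt{1-\eta'^2}=t.\tag{4.4}$$
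They satisfy $\eta b/t\to\alpha$ and $\eta'b/t\to\alpha'$.

Let $Z_1,\dots,Z_n$ be independent standard normal variables. Form $X$ from an $\eta$-block over each $Z_i$ and an $\eta'$-block over each $(Z_i+Z_j)/\sqrt2$, $i<j$. By (4.3), the dimension $Nn(n+1)/2$ is eventually at most $d$. Since $\alpha>\alpha'>1/20$, the smallest eigenvalue is eventually at least $t^2/(400L)$.

By (4.1) and (4.4), the maximum of $X$ is at most $t+\sigma h$ exactly when
$$Z_i\le a+\sigma U_i\quad\forall i,\qquad Z_i+Z_j\le2a+\sigma U_{i,j}\quad\forall i<j,\tag{4.5}$$
where
$$U_i=\frac{h-(\eta b/t)\zeta_i}{\sqrt{1-\eta^2}},\qquad U_{i,j}=\sqrt2\,\frac{h+(\eta'b/t)(y-\zeta_{i,j})}{\sqrt{1-\eta'^2}}.$$
All the variables $Z_i,U_i,U_{i,j}$ are independent. Let $E$ be the event that the first group of constraints in (4.5) holds, and let $E_{i,j}=E\cap\{Z_i+Z_j>2a+\sigma U_{i,j}\}$. With $Q(h)=\mathbb E\,\Phi(a+\sigma U_1)$,
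$$F(t+\sigma h)=Q(h)^n-\mathbb P\Big\{\bigcup_{i<j}E_{i,j}\Big\}.\tag{4.6}$$
We estimate both terms using
$$\varphi(a+\sigma s)=\varphi(a)e^{-a\sigma s-\sigma^2s^2/2}\le\varphi(a)e^{a\sigma|s|},\qquad a\sigma\to0.\tag{4.7}$$

For the first term, (4.2), (4.3) and (4.7) give, uniformly in $h$,
$$|Q(h)-\Phi(a)|\le\frac{Ct\sigma}n,\qquad|Q^{(j)}(h)|\le C\sigma^jt^{j-1}\varphi(a)\le\frac{C(t\sigma)^j}n,\quad j=1,2,3.$$
Since $0\le Q\le1$, it follows that $|(Q^n)'''|\le C(t\sigma)^3$. If $q$ is the quadratic Taylor polynomial of $Q^n$ at zero, then
$$Q(h)^n=q(h)+O((t\sigma)^3).\tag{4.8}$$
The bound on $Q-\Phi(a)$ also gives $Q(h)^k=\Phi(a)^k+o(1)$ uniformly for $0\le k\le n$.

For the second term, consider the random triangle
$$T=\{(s_1,s_2):s_1\le U_1,\ s_2\le U_2,\ s_1+s_2>U_{1,2}\}.$$
Its area is $(U_1+U_2-U_{1,2})_+^2/2$. On it, $|s_1|$ and $|s_2|$ are at most $D_{1,2}$, where $D_{i,j}=|U_i|+|U_j|+|U_{i,j}|$. By (4.2) and (4.7),
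$$\begin{aligned}\mathbb P\{E_{1,2}\}&=Q(h)^{n-2}\sigma^2\,\mathbb E\iint_T\varphi(a+\sigma s_1)\varphi(a+\sigma s_2)\,ds_1ds_2\\&=\tfrac12\Phi(a)^{n-2}\sigma^2\varphi(a)^2\{g(h)+o(1)\},\end{aligned}\tag{4.9}$$
where $g(h)=\psi_2((2-\sqrt2)h-\sqrt2\alpha'y)$.

Two distinct pairs involve $k=3$ or $k=4$ indices. If both of their events occur, each of the corresponding $k$ variables $Z_i$ is within $\sigma D$ of $a$, where $D$ is the sum of the two $D_{i,j}$. Conditioning on the $U$'s bounds the probability of this intersection by
$$\mathbb E\big(2\sigma D\varphi(a)e^{a\sigma D}\big)^k\le C(\sigma\varphi(a))^k.$$
There are at most $n^k$ such intersections, so by (4.3) their probabilities sum to $O((t\sigma)^3)$.

Put
$$\omega=\frac12\binom n2\Phi(a)^{n-2}\sigma^2\varphi(a)^2\asymp(t\sigma)^2.$$
Bonferroni's inequalities, with (4.6), (4.8) and (4.9), now give
$$\frac{q(h)-F(t+\sigma h)}\omega\to g(h).\tag{4.10}$$

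In particular, $F(t)=\Phi(a)^n+o(1)>1/2$ eventually. Hence (3.2) applies throughout $[t,t+\sigma]$. It bounds the $(m+1)$th derivative of the left-hand side of (4.10) by
$$C\omega^{-1}\sigma^{m+1}t^2(L/t)^{m-1}=O(1).$$
As $m\ge3$, we have $q^{(m)}=0$. Lemma 2 yields $\sigma^mF^{(m)}(t)/\omega\to-g^{(m)}(0)\ne0$. Thus $|F^{(m)}(t)|\asymp t^2\sigma^{2-m}$, which proves (iii). ∎

It remains to choose the dimension of the examples according to $\lambda$.

*Proof of Theorem 1.* The upper bounds follow from Theorem 3, and the middle inequalities from $\mathcal E(d,\lambda)\subset\mathcal P(d,\lambda)$. For the lower bounds, let
$$d'=\min\big\{d,\lfloor e^{t^2/(400\lambda)}\rfloor\big\},\qquad L'=\log d',$$
with $d'=d$ if $\lambda=0$. By decreasing $\varepsilon_m$ we can make $d'$ exceed any prescribed constant. In particular, we may assume that
$$\delta_mL'\ge T_m^2,\qquad\ell/800\le L'/t\le\ell.$$
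Also $\mathcal E(d',t^2/(400L'))\subset\mathcal E(d,\lambda)$. The matrix in Theorem 4(i) belongs to $\mathcal E(d,\lambda)$ because $t\le b_d$.

If $t^2>\delta_mL'$, then $t\ge T_m$ and $\ell\le Ct$. Both lower bounds follow from Theorem 4(i).

Suppose that $t^2\le\delta_mL'$. For $m\ge3$, the lower bound in (1.4) follows from Theorem 4(iii) with $d'$ in place of $d$. For $m=2$, it follows from Theorem 4(i) when $t\ge T_2$. When $1\le t<T_2$, a single coordinate suffices, since then $|F''(t)|=t\varphi(t)\ge ct^2$.

If $t^3>L'$, then $\ell\le800t^2$, and the lower bound in (1.4) implies that in (1.3). If $t^3\le L'$, then $t^2\le\ell$, and the lower bound in (1.3) follows from Theorem 4(ii). ∎

*Proof of Corollary 1.* Let $t_*=\sqrt{\lambda_*L}$, which lies in $[1,b_d]$ for small $\varepsilon_m$. On $[1,t_*]$, both $\ell$ and $t^2\ell^{m-2}$ are nondecreasing. On $[t_*,b_d]$ we have $\ell=L/t$, so $t^2\ell^{m-2}=t^{4-m}L^{m-2}$ is monotone. Since $b_d\asymp\sqrt L$,
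$$\max_{1\le t\le b_d}t^2\ell^{m-2}\asymp L^{m/2}\lambda_*^{-(m-4)_+/2},\qquad\max_{1\le t\le b_d}\ell^{m-1}=(L/\lambda_*)^{(m-1)/2}.$$
For $t>b_d$, (3.5) gives $|F^{(m)}(t)|\le CL^{m/2}$. The corollary now follows from Theorem 1. ∎

## REFERENCES

[1] J.-M. Azaïs and M. Wschebor, On the distribution of the maximum of a Gaussian field with $d$ parameters. *Ann. Appl. Probab.* **15** (2005), 254–278.

[2] V. Bentkus, Smooth approximations of the norm and differentiable functions with bounded support in Banach space $l_\infty^k$. *Lith. Math. J.* **30** (1990), 223–230.

[3] V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike, Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. 2026, arXiv:2611.21474.

[4] V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike, High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap. 2026, arXiv:2612.39623.

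[5] A. Colesanti, From the Brunn–Minkowski inequality to a class of Poincaré-type inequalities. *Commun. Contemp. Math.* **10** (2008), 765–772.

[6] X. Fang, Y. Koike, S.-H. Liu, and Y.-K. Zhao, High-dimensional central limit theorems by Stein's method in the degenerate case. 2023, arXiv:2305.17365.

[7] Y. Koike, High-dimensional bootstrap and asymptotic expansion. 2024, arXiv:2404.05006.

[8] A. V. Kolesnikov and E. Milman, Poincaré and Brunn–Minkowski inequalities on the boundary of weighted Riemannian manifolds. *Amer. J. Math.* **140** (2018), 1147–1185.

[9] M. E. Lopes and R. Masini, High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. 2026, arXiv:2611.17923.

[10] F. Nazarov, On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric aspects of functional analysis*, pp. 169–187, Springer, 2003.

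[11] A. Prékopa, On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** (1973), 335–343.

[12] D. Slepian, The one-sided barrier problem for Gaussian noise. *Bell Syst. Tech. J.* **41** (1962), 463–501.

[13] B. S. Tsirelson, The density of the distribution of the maximum of a Gaussian process. *Theory Probab. Appl.* **20** (1975), 847–856.

[14] S. Vijaykumar, A scale-free density bound for Gaussian maxima. 2026, arXiv:2605.29066.

[15] C.-H. Zhang, Second- and higher-order Gaussian anticoncentration inequalities and error bounds in Slepian's comparison theorem. In *Proc. Int. Cong. Math. 2022*, Vol. 7, pp. 5594–5615, EMS Press.
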